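# The Convergence Time of Synergistic Traffic Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

In synergistic traffic assignment (STA), roads become cheaper as more travelers share them. Bläsius et al. proved that impact-blind best response, in which agents react to the current road costs, converges to an equilibrium. They left open how long this takes.

We prove an explicit bound for all congestion games with non-increasing costs, even if agents see outdated costs. For the cost function of Bläsius et al., their algorithm reaches an *exact* impact-blind equilibrium from the empty network in $O(k^2W\log k)$ rounds. Here $k$ is the number of agents, and $W$ is the sum of the positive edge lengths divided by the smallest one. The bound does not depend on the selfishness parameter or on the precision of the lengths.

The bound is nearly tight. For every $\varepsilon>0$, there are directed acyclic networks that need $\Omega((k^2W)^{1-\varepsilon})$ rounds, and neither the exponent of $k$ nor that of $W$ can be lowered.

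## 1 Introduction

Shared transportation works best when many travelers take the same roads. To find such roads, Bläsius et al. [4] introduced *synergistic traffic assignment* (STA), a routing game in which the cost of an edge falls with its load. Their algorithm repeatedly sends all agents along shortest paths and then updates the edge costs. The agents are *impact-blind*: they compare paths at the current costs and ignore the effect of their own switch. The main theorem of [4] states that this process converges in every congestion game with non-increasing costs, under both sequential and simultaneous updates.

As the authors point out, the theorem gives no guarantee on the number of rounds. Their proof lowers a potential by the gain that the agents anticipate, and this gain can be arbitrarily small. Their experiments needed few rounds and showed no visible dependence on the number of agents.

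We measure progress by the change in the *edge costs* instead. In Section 4, we show that a suitable potential pays for both the anticipated gains and the total variation of the costs. As long as the process continues, some cost keeps changing by at least one step of its cost function. This bounds the time to an exact equilibrium, however small the gains are. The argument also allows edge costs to be updated late and one at a time.

In Section 5, we apply this to the cost function of [4] and obtain $O(k^2W\log k)$ rounds. The algorithm is thus polynomial whenever the ratio between the longest and the shortest edge is polynomial. Impact-blindness is essential here. For congestion games with the same cost function, finding an ordinary Nash equilibrium is PLS-complete even if that ratio is at most 2.

In Section 6, we show that both exponents in the bound are optimal. In particular, the number of agents matters in the worst case: a network with $O(\log K)$ edges of comparable length and $O(K)$ agents can require $K^{2-\varepsilon}$ rounds.

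**Summary of Contributions**

- A quantitative convergence theorem for all synergistic congestion games, which tolerates outdated costs (Theorem 3)
- A bound of $O(k^2W\log k)$ rounds for the algorithm and cost function of [4] (Theorem 5)
- A lower bound on directed acyclic networks with matching exponents, for simultaneous updates and for a suitable sequential order (Theorem 7)

## 2 Related Work

The closest work is the convergence theorem of Bläsius et al. [4, Section 4.2], which uses Rosenthal's potential [10]. We are not aware of a published bound on the number of rounds that their algorithm needs to reach an exact equilibrium.

**Cost-Sharing Games.** Games with decreasing costs have mostly been studied for agents who account for their own impact. In that setting, best response can take exponentially many steps [1], and finding a Nash equilibrium is PLS-complete [3, 12]. Our Observation 1 is a variant of the standard reduction from local max-cut to congestion games; see [5, 12].

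**Concave Minimization.** Iterated shortest-path routing under marginal costs goes back to Yaged [14]. It is the unit-step Frank–Wolfe method for a concave objective. For this method, the smallest anticipated gain in $T$ rounds is $O(1/T)$ [15, Lemma 2.1], which does not by itself bound the time to an exact fixed point. Our treatment of outdated costs uses the tangent upper bounds familiar from this area. Proposition 6 uses the standard comparison between potential and total cost, as in [2].

**Threshold Networks and Clustering.** Bounding a running time by the least energy lost in one step is a classical technique for threshold networks [6]. It also gives bounds for $k$-means in terms of the spread of the points [9]. Exponential lower bounds are known in both settings [7, 13], and we borrow their idea of nested gadgets that restart each other. A matching lower bound needs more than exponential growth: the counter must turn almost the whole range of available scales into rounds. We must also realize it with a prescribed cost function and without unintended paths. For the latter, we use voltage graphs [8].

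## 3 Models and Notation

We follow the terminology of [4]. A *congestion game* has agents $[k]=\{1,\dots,k\}$ and a finite set $E$ of resources. Agent $i$ chooses a strategy $p_i\subseteq E$ from a set $P_i$. In a profile $S=(p_1,\dots,p_k)$, the *load* $\ell_e(S)$ counts the agents that use $e$. A strategy $p$ has cost
$$\operatorname{cost}(p,S)=\sum_{e\in p}c_e(\ell_e(S)).$$
The game is *synergistic* if all functions $c_e\colon\{0,\dots,k\}\to\mathbb R$ are non-increasing. In STA, the resources are the edges of a directed graph, and $P_i$ consists of all paths from the origin of $i$ to its destination.

### 3.1 Best Response

An *impact-blind best response* of agent $i$ to $S$ minimizes $\operatorname{cost}(p,S)$ over $p\in P_i$. We call $S$ an *equilibrium* if every $p_i$ is such a response. In *simultaneous* best response, all agents respond to the same profile in each *round*. In *sequential* best response, one agent at a time switches to a strictly cheaper best response.

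An *impact-aware* agent instead evaluates a strategy at the loads that result from switching to it. This gives the usual pure Nash equilibrium. Unless stated otherwise, agents are impact-blind.

### 3.2 Posted Costs

We analyze a more general process. Every resource has a *posted load* $y_e$ and a *posted cost* $c_e(y_e)$. Initially, the posted loads are those of the starting profile. Two operations can then occur in any order.

- In a *move*, an agent switches to a strategy whose posted cost is no larger than that of its current one. The difference is the *gain* of the move.
- In a *refresh* of $e$, the posted load $y_e$ is set to the current load of $e$.

A simultaneous round consists of one move per agent followed by refreshes of all resources. Sequential best response refreshes all resources after each move. An *epoch* is a period in which every agent at some point holds a strategy of minimum posted cost, after which every resource is refreshed.

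### 3.3 Sharing Costs

The cost function used in [4] is
$$c_e(\ell)=r\,d_e+(1-r)\frac{d_e}{\ell+1},$$
where $d_e>0$ is the *length* (free-flow travel time) of $e$ and $r$ is the selfishness parameter. We call these *sharing costs*. We assume $r\in[0,1)$, since costs are constant for $r=1$.

The *spread* is $\max_e d_e/\min_e d_e$. We write
$$W=\frac{\sum_e d_e}{\min_e d_e},\qquad H_k=\sum_{j=1}^k\frac1j .$$
Note that $W$ is at most $|E|$ times the spread. In a *free-flow profile*, every agent uses a strategy of minimum length.

## 4 Game Analysis

Table 1 gives an overview of the results. We first show that bounded spread does not help impact-aware agents. We then prove the general convergence bound for impact-blind agents.

| Setting | Result |
|---|---|
| Impact-aware congestion games, sharing costs, spread at most 2 | PLS-complete (Observation 1) |
| Impact-blind synergistic congestion games | Explicit bound on epochs (Theorem 3) |
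| Impact-blind congestion games, sharing costs, free-flow start | $O(k^2W\log k)$ rounds (Theorem 5) |
| Impact-blind STA, sharing costs, free-flow start | $\Omega((k^2W)^{1-\varepsilon})$ rounds in the worst case (Theorem 7) |

*Table 1: The difficulty of reaching an exact equilibrium.*

### 4.1 Hardness of Impact-Aware Equilibria

Schäffer and Yannakakis [11] proved that it is PLS-complete to find, in a graph with positive edge weights, a cut whose weight cannot be increased by moving one vertex. We hide these weights in the differences between lengths.

**Observation 1.** *For every fixed rational $r\in[0,1)$, finding an impact-aware equilibrium of an explicitly given congestion game with sharing costs is PLS-complete, even if all lengths lie in $[1,2]$.*

*Proof.* Membership follows from Rosenthal's potential. For hardness, scale the edge weights $w_{uv}$ into $(0,1]$. Each vertex $u$ is an agent that chooses a side $x_u\in\{0,1\}$. For each edge $uv$, create four resources $(uv,\alpha,\beta)$ with $\alpha,\beta\in\{0,1\}$. Such a resource has length $1+w_{uv}$ if $\alpha\ne\beta$ and length $1$ otherwise. Agent $u$ uses it if $x_u=\alpha$, and agent $v$ uses it if $x_v=\beta$.

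Of the two resources that $u$ uses for this edge, $(uv,x_u,x_v)$ has load 2 and the other has load 1. Together they cost
$$\frac{1+r}{2}(2+w_{uv})-\frac{1-r}{6}\bigl(1+w_{uv}[x_u\ne x_v]\bigr),$$
where $[\cdot]$ denotes the indicator of a condition. The same holds for $v$. Thus, an agent benefits from switching exactly if the switch increases the cut. ∎

### 4.2 Convergence Time of Impact-Blind Best Response

We use a trapezoidal version of Rosenthal's potential:
$$\psi_e(\ell)=\sum_{j=1}^{\ell}\frac{c_e(j-1)+c_e(j)}2,\qquad \psi(S)=\sum_{e\in E}\psi_e(\ell_e(S)).$$
Whenever a cost changes, in either direction, this potential ends up below the linear estimate that the agents use.

**Lemma 2.** *If $c_e$ is non-increasing, then for all $\ell,\ell'\in\{0,\dots,k\}$,*
$$\psi_e(\ell')\le\psi_e(\ell)+c_e(\ell)(\ell'-\ell)-\tfrac12\,|c_e(\ell')-c_e(\ell)|.$$

*Proof.* If $\ell'\ge\ell$, then
$$\psi_e(\ell')-\psi_e(\ell)=\sum_{j=\ell}^{\ell'-1}c_e(j)-\tfrac12\bigl(c_e(\ell)-c_e(\ell')\bigr),$$
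and each term of the sum is at most $c_e(\ell)$. If $\ell'<\ell$, then
$$\psi_e(\ell')-\psi_e(\ell)=-\sum_{j=\ell'+1}^{\ell}c_e(j)-\tfrac12\bigl(c_e(\ell')-c_e(\ell)\bigr),$$
and each term of the sum is at least $c_e(\ell)$. ∎

Our bound uses three quantities. The *smallest step* $\gamma$ is the least positive value of $c_e(\ell-1)-c_e(\ell)$ over $e\in E$ and $\ell\in[k]$. Steps of size zero are allowed, and we set $\gamma=\infty$ if all costs are constant. With $\underline c(p)=\sum_{e\in p}c_e(k)$, the other two are
$$\Gamma=\sum_{e\in E}\sum_{\ell=0}^{k-1}\bigl(c_e(\ell)-c_e(k)\bigr),\qquad X(S)=\sum_{i\in[k]}\Bigl(\underline c(p_i)-\min_{p\in P_i}\underline c(p)\Bigr).$$

**Theorem 3.** *Consider any sequence of moves and refreshes in a synergistic congestion game, starting from $S_0$. The sum of all gains, plus half the sum of all absolute changes of posted costs, is at most $\Gamma+X(S_0)$.*

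*If agents move only for positive gain, an exact equilibrium is reached within*
$$1+\frac{2(\Gamma+X(S_0))}{\gamma}$$
*epochs. The same bound holds for the rounds of simultaneous best response with arbitrary tie-breaking.*

*Proof.* Extend the potential to posted loads by
$$\Psi(S,y)=\sum_{e\in E}\bigl(\psi_e(y_e)+c_e(y_e)(\ell_e(S)-y_e)\bigr).$$
A move lowers $\Psi$ by exactly its gain. A refresh of $e$ replaces the term of $e$ by $\psi_e(\ell_e(S))$. By Lemma 2, this lowers $\Psi$ by at least half the absolute change of the posted cost.

Initially,
$$\Psi=\psi(S_0)\le\Gamma+\sum_e c_e(k)\ell_e(S_0)=\Gamma+X(S_0)+\sum_i\min_{p\in P_i}\underline c(p).$$
At all times, Lemma 2 gives
$$\Psi(S,y)\ge\psi(S)\ge\sum_e c_e(k)\ell_e(S)\ge\sum_i\min_{p\in P_i}\underline c(p).$$
This proves the first claim.

A posted cost that changes does so by at least $\gamma$. Hence, within the stated number of epochs, there is one in which no posted cost changes. In this epoch, an agent that holds a cheapest strategy does not move again. Once all agents hold such a strategy, every resource is refreshed without changing its posted cost. The posted costs are therefore the actual costs, and the profile is an equilibrium.

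In a simultaneous round, all moves precede all refreshes, so the same conclusion holds for any tie-breaking. ∎

Theorem 3 contains the convergence theorem of [4]: posted costs change only finitely often, and fixed posted costs permit only finitely many moves with positive gain. For simultaneous updates, we can also remove the dependence on the start. Let $D=\sum_e(c_e(0)-c_e(k))$.

**Corollary 4.** *In a synergistic congestion game, simultaneous best response reaches an exact equilibrium from any profile within $2+4kD/\gamma$ rounds.*

*Proof.* For every $p$ and $S$, we have $\underline c(p)\le\operatorname{cost}(p,S)\le\underline c(p)+D$. The profile $S_1$ after one round thus satisfies $X(S_1)\le kD$. Moreover, $\Gamma\le kD$. Now apply Theorem 3 from $S_1$. ∎

For example, suppose that every edge grants the same fixed discount once its load reaches an edge-specific threshold. Then $O(k|E|)$ rounds suffice, for arbitrary real base costs.

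## 5 STA Algorithm

The *STA algorithm* of [4] starts with all loads equal to zero. Since $c_e(0)=d_e$ for sharing costs, its first round produces a free-flow profile $S_1$. It then runs simultaneous best response, producing $S_2,S_3,\dots$, until a round leaves all loads unchanged. The same procedure applies to any congestion game with sharing costs.

**Theorem 5.** *In a congestion game with sharing costs, the STA algorithm stops at an exact equilibrium after at most $2+2k(k+1)H_kW$ rounds. From a free-flow profile, sequential best response makes at most $2k(k+1)H_kW$ switches, in any order.*

*Proof.* The values $c_e(k)$ are proportional to the lengths, so a free-flow profile has $X=0$. Moreover,
$$\Gamma\le(1-r)H_k\sum_e d_e,\qquad \gamma=\frac{(1-r)\min_e d_e}{k(k+1)}.$$
By Theorem 3, at most $2\Gamma/\gamma\le2k(k+1)H_kW$ refreshes change a cost. Sharing costs are strictly decreasing, so every change of a load changes a cost. This covers every sequential switch and every round except the first and the last. The last round leaves the costs unchanged, so its result is an equilibrium. ∎

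Far fewer rounds suffice if the agents only need to be nearly satisfied in aggregate. Let $C(S)=\sum_i\operatorname{cost}(p_i,S)$, and let $\Delta(S)$ be the total gain that the agents anticipate from best responses to $S$.

**Proposition 6.** *For STA with sharing costs and $\delta\in(0,1)$, at most $2H_k\ln(k+1)/\delta$ of the profiles $S_1,S_2,\dots$ satisfy $\Delta(S_t)>\delta\,C(S_t)$.*

*Proof.* For $1\le\ell\le k$, we have $\psi_e(\ell)\le d_e(r\ell+(1-r)H_k)$ and $\ell c_e(\ell)\ge d_e(r\ell+(1-r)/2)$. Hence $\psi(S)\le2H_kC(S)$.

Lemma 2 gives $\psi(S_{t+1})\le\psi(S_t)-\Delta(S_t)$. Thus, $\psi$ never increases, and each profile in question shrinks it by a factor of at least $\exp(\delta/(2H_k))$. Finally, $d_e/(k+1)\le c_e(\ell)\le d_e$ and $S_1$ minimizes $\sum_e d_e\ell_e(S)$. Therefore $\psi(S)\ge\psi(S_1)/(k+1)>0$ for all $S$. ∎

## 6 Lower Bound

We now show that the exponents in Theorem 5 are optimal.

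**Theorem 7.** *For every $\varepsilon\in(0,1/2)$, there is a constant $C_\varepsilon$ with the following property. For all $r\in[0,1)$ and $K,R\ge1$, there is an STA instance with sharing costs on a directed acyclic graph that has*

- *at most $C_\varepsilon\log_2(2KR)$ edges,*
- *at most $C_\varepsilon(K+\log_2(2KR))$ agents, and*
- *spread at most $C_\varepsilon R$,*

*on which the STA algorithm needs at least $(K^2R)^{1-\varepsilon}$ rounds. No ties occur. From the free-flow profile, some order of sequential best response also makes at least $(K^2R)^{1-\varepsilon}$ switches.*

These instances have $k^2W=O(K^2R\log^3(2KR))$, so they need $\Omega((k^2W)^{1-2\varepsilon})$ rounds. Moreover, any upper bound of the form $O(k^aW^b|E|^c)$ with constants $a,b,c\ge0$ must have $a\ge2$ (take $R=1$) and $b\ge1$ (take $K=1$).

The proof has three steps. We first build a counter from Boolean variables with linear interactions. Each level multiplies the running time by a large constant $B$ and the range of scales by only $O(B)$. We then construct a graph in which each agent of the counter has exactly two paths. Finally, we choose lengths and permanent loads so that sharing costs imitate the linear interactions. An edge of length $d$ with load about $b$ has slope about $d/b^2$, so lengths up to $R$ and loads up to $K$ provide a range of $K^2R$ scales.

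### 6.1 A Counter

A *threshold system* consists of Boolean variables $x_v$ with biases $\beta_v$, and linear forms $f(x)=\sum_vA_{fv}x_v$ with weights $a_f>0$. The coefficients satisfy $A_{fv}\in\{0,\pm1,\pm2\}$. The *field* of $v$ is
$$h_v(x)=\beta_v+\sum_f a_fA_{fv}\,f(x).$$
An *update* simultaneously sets each variable to 1 if its field is positive and to 0 otherwise.

Fix integers $B\ge2$ and $J\ge1$, and let $N=3B+1$ and $Q=1000N$. The counter has levels $j\in[J]$. Level $j$ has an *enable variable* $u_j$ and *tokens* $w_{j,1},\dots,w_{j,N}$. All its variables have *scale* $\sigma_j=Q^{J-j}$, and we write $\sigma_v$ for the scale of a variable $v$. Let
$$z_j=\sum_{q=0}^{B-1}(w_{j,3q+1}-w_{j,3q+3}).$$

An enabled level turns on its tokens in order. In each group of three, the first token enables the next level and the second provides a delay. The third waits until the next level has finished and then disables it. Table 2 lists the forms that achieve this.

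| Form | Weight | Range |
|---|---|---|
| $2u_j+w_{j,i}$ | $50\sigma_j$ | $j\in[J]$, $i\in[N]$ |
| $w_{j,i-1}+w_{j,i}$ | $10\sigma_j$ | $j\in[J]$, $2\le i\le N$ |
| $2z_j+u_{j+1}$ | $\sigma_j$ | $j<J$ |
| $w_{j,3q}+w_{j+1,N}$ | $\kappa_j=\sigma_{j+1}/N$ | $j<J$, $q\in[B]$ |

*Table 2: The forms of the counter.*

We define the biases as the constant terms of the following fields. For $j>1$, the field of $u_j$ is
$$\sigma_{j-1}\bigl(2z_{j-1}+u_j-\tfrac32\bigr)+100\sigma_j\sum_{i=1}^N(2u_j+w_{j,i}).\tag{1}$$
For $j=1$, the first summand is replaced by $\sigma_1$. The field of $w_{j,i}$ is
$$50\sigma_j(2u_j+w_{j,i}-2)+10\sigma_j\chi_{j,i}+\rho_{j,i},\tag{2}$$
where
$$\chi_{j,i}=[i>1]\,(w_{j,i-1}+w_{j,i}-1)+[i<N]\,(w_{j,i}+w_{j,i+1})$$
and
$$\rho_{j,i}=\begin{cases}
\sigma_j+2\sigma_j(2z_j+u_{j+1}) & \text{if } j<J,\ i<N,\ i\equiv1 \pmod 3,\\
2\sigma_j(3-2z_j-u_{j+1})+\kappa_j\bigl(w_{j,i}+w_{j+1,N}-\tfrac12\bigr) & \text{if } j<J,\ i\equiv0\pmod 3,\\
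\sigma_j+\kappa_{j-1}\sum_{q=1}^B(w_{j-1,3q}+w_{j,N}) & \text{if } j>1,\ i=N,\\
\sigma_j&\text{otherwise.}
\end{cases}$$

A state is *regular* if, on each level $j$, the tokens of value 1 form a prefix. We denote its length by $n_j$. In a regular state, $z_j=1$ if $n_j<N$ and $n_j\not\equiv0\pmod3$, and $z_j=0$ otherwise. Level $j$ is *waiting* if $j<J$, $n_j\equiv2\pmod3$, $u_{j+1}=1$, and $n_{j+1}<N$.

**Lemma 8.** *In a regular state, $|h_v|\ge\sigma_v/(2NQ)$ for every variable $v$. An update yields a regular state according to the following rules.*

1. *The variable $u_j$ becomes 1 exactly if $j=1$ or $z_{j-1}=1$.*
2. *If $u_j=0$, then $n_j$ becomes 0.*
3. *If $u_j=1$, then $n_j$ stays unchanged if $n_j=N$ or level $j$ is waiting. Otherwise, it increases by 1.*

*Proof.* The field of $u_1$ is at least $\sigma_1$. For $j>1$, the second summand of (1) lies between $0$ and $300N\sigma_j=0.3\,\sigma_{j-1}$. The first is at least $0.5\,\sigma_{j-1}$ if $z_{j-1}=1$ and at most $-0.5\,\sigma_{j-1}$ otherwise. This gives rule 1.

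For tokens, we have $-1\le\chi_{j,i}\le3$ and $|\rho_{j,i}|\le7\sigma_j$. If $u_j=0$, then (2) is at most $(-50+30+7)\sigma_j$, which gives rule 2.

Now let $u_j=1$. For $i\le n_j$, the field is at least $(50-10-7)\sigma_j$. For $i\ge n_j+2$, we have $w_{j,i}=0$ and $\chi_{j,i}=-1$, so the field is at most $-3\sigma_j$. For $i=n_j+1$, the first two summands of (2) vanish, and the field is $\rho_{j,i}$. This is at least $\sigma_j$ unless $j<J$ and $i\equiv0\pmod3$. In that case, $z_j=1$ and the field equals
$$2\sigma_j(1-u_{j+1})+\kappa_j\bigl(w_{j+1,N}-\tfrac12\bigr).$$
This is negative exactly if level $j$ is waiting. Its absolute value is at least $\kappa_j/2=\sigma_j/(2NQ)$. In all other cases, we found $|h_v|\ge\sigma_v$. ∎

**Lemma 9.** *Starting from the all-zero state, each of the first $B^J$ updates changes the state. Moreover, each update can be split into flips of single variables such that all intermediate states are regular and each flip agrees with the sign of the current field.*

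*Proof.* First note that throughout the run, for $j<J$,
$$n_j\equiv2\pmod3\quad\text{implies}\quad u_{j+1}=1.\tag{3}$$
Indeed, one step earlier $n_j$ was the same or smaller by one, so $z_j$ was 1.

We show by downward induction on $j$ that passing from $n_j=0$ to $n_j=N$ takes at least $B^{J-j+1}$ updates. For $j=J$, it takes at least $N\ge B$ updates.

For $j<J$, consider such a passage, beginning at the last time with $n_j=0$. From then on, the level is not reset, so $n_j$ grows in unit steps. Fix $q\in\{0,\dots,B-1\}$, and let $t$ be the last time in the passage with $n_j=3q$. At time $t+1$, we have $n_j=3q+1$ and $u_{j+1}=0$. At time $t+2$, we therefore have $n_j=3q+2$ and $n_{j+1}=0$. By (3), level $j$ now waits until $n_{j+1}=N$. By induction, this takes at least $B^{J-j}$ updates. Summing over the $B$ values of $q$ completes the induction.

A regular state with $n_1<N$ is not a fixed point. Otherwise, $u_1=1$ and level 1 is waiting. Then $u_2=1$ and $n_2<N$, so level 2 is waiting as well, and so on. But level $J$ never waits. As $n_1<N$ at times $0,\dots,B^J-1$, the first claim follows.

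For the second claim, process the levels in the order $J,\dots,1$. On level $j$, first flip the tokens that change, in decreasing order of index, and then flip $u_j$ if it changes. All intermediate states are regular, so Lemma 8 gives the signs of their fields.

When $u_j$ is flipped, level $j-1$ is still unchanged. When a token of level $j$ is flipped, $u_j$ is still unchanged. It remains to check that a level whose counter increases has not started to wait because level $j+1$ was processed first. This is only possible if $j<J$ and $n_j\equiv2\pmod3$. By (3), $u_{j+1}=1$ before the update. As level $j$ was not waiting, $n_{j+1}=N$. By rule 3, this still holds after level $j+1$ has been processed. ∎

### 6.2 Removing Unintended Paths

When two paths share an edge, an agent can enter on one and leave on the other. We make such crossovers miss the destination by passing to a covering graph.

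A *pattern* consists of resources and agents, where each agent has two disjoint sets of resources, its *options* 0 and 1. The pattern is *$\mu$-bounded* if each option contains at most $\mu$ resources and each resource lies in between 1 and $\mu$ options.

**Lemma 10.** *For every $\mu\ge2$, there is a number $M$ such that every $\mu$-bounded pattern can be realized in a directed acyclic graph as follows. Each agent has $M$ copies, each with its own origin and destination. Each resource has $M$ copies, which are edges. Moreover:*

1. *Each copy of an agent has exactly two paths, its* tracks. *The track for option $o$ consists of an* entry edge*, one copy of each resource in $o$, and $|o|+1$* connectors. *There are no other edges.*
2. *Each entry edge and each connector lies on just one track. Each copy of a resource lies on exactly one track of every option that contains the resource.*
3. *Every edge is the only path between its endpoints.*

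*Proof.* Greedily color the resources with $\mu^2$ colors such that resources in a common option have different colors. We first build a base multigraph. Each resource is an edge with its own endpoints, and each agent has its own origin and destination. For each option, add an entry edge from the origin to a new vertex. Then add connectors that lead from there through the resources of the option, in increasing color, to the destination.

The base graph is acyclic. Its degrees are at most $\mu+1$, and its paths have at most $2\mu^2+2$ edges. Say that two edges *conflict* if both are reachable from a common origin. The number of edges in conflict with a given edge is bounded in terms of $\mu$. Hence, for some $\omega$ that depends only on $\mu$, we can label the edges with unit vectors of $\mathbb Z_2^\omega$ such that conflicting edges have different labels.

For the last edge $e$ of a track, let $\tau(e)$ be the sum of the labels of the other edges of that track. For every other edge, let $\tau(e)$ be its label. The final graph has a vertex $(a,g)$ for each base vertex $a$ and each $g\in\mathbb Z_2^\omega$. A base edge $e$ from $a$ to $a'$ yields the edges from $(a,g)$ to $(a',g+\tau(e))$. Copy $g$ of an agent with origin $s$ and destination $t$ travels from $(s,g)$ to $(t,g)$. This graph is acyclic, and $M=2^\omega$.

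The paths of this copy correspond to the base paths from $s$ to $t$ on which $\tau$ sums to zero. Both tracks have this property. Conversely, such a path ends with the last edge of one of the two tracks. Its remaining edges then have the same label sum as the remaining edges of that track. Distinct edges reachable from $s$ have distinct unit vectors as labels, so the two edge sets coincide. This proves property 1.

Property 2 holds because the $M$ lifts of a track cover each copy of each of its edges exactly once.

Property 3 is clear for an entry edge, whose head has no other incoming edge. Every other edge lies on some track. Replacing it by a different path between its endpoints would give that agent a second path with the same entry edge, contradicting property 1. ∎

### 6.3 Realization with Sharing Costs

*Proof of Theorem 7.* Choose $B$ so large that $B\ge Q^{1-\varepsilon}$. This is possible as $Q=1000(3B+1)$. Let $J=1+\lfloor\log_Q(K^2R)\rfloor$. Then all scales lie in $[1,K^2R]$, and $B^J\ge(K^2R)^{1-\varepsilon}$.

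We use a large integer $L$, to be fixed below. Until then, hidden constants depend only on $B$. Each form of the counter has $O(1)$ variables, and each variable occurs in $O(1)$ forms. Furthermore, $|\beta_v|=O(\sigma_v)$, and $a_f=\Theta(\sigma_v)$ whenever $A_{fv}\ne0$.

**The graph.** Define a pattern with two agents $v^1,v^2$ for each variable $v$ and two resources $f^1,f^2$ for each form $f$. If $|A_{fv}|=1$, then $v^1$ uses $f^1$ and $v^2$ uses $f^2$. If $|A_{fv}|=2$, then both agents use both resources. The resources belong to option 1 if $A_{fv}>0$ and to option 0 if $A_{fv}<0$. This pattern is $O(1)$-bounded, and we apply Lemma 10 to it.

We call the copies of $v^1,v^2$ the *$v$-agents* and the copies of $f^1,f^2$ the *$f$-edges*. A profile *encodes* a state $x$ if, for each $v$, all $v$-agents use track $x_v$. They then put load $f(x)+\nu_f$ on every $f$-edge, where $\nu_f=\sum_v\max\{0,-A_{fv}\}=O(1)$.

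By property 3 of Lemma 10, we can add permanent load to any edge. For this, we use *background agents* that travel from its tail to its head.

**Shared edges.** Call $d_e/(\ell_e+1)$ the *share* of $e$. The cost of a path is $r$ times its length plus $1-r$ times its total share. For $\sigma>0$, let
$$b(\sigma)=\bigl\lceil L\max\{1,K/\sqrt\sigma\}\bigr\rceil,$$
and let $b_f=b(a_f)$. Every $f$-edge gets length $a_fb_f^2$ and $b_f-1-\nu_f$ background agents. This number is nonnegative for large $L$. In a profile that encodes $x$, the share of the edge is
$$\frac{a_fb_f^2}{b_f+f(x)}=a_fb_f-a_ff(x)+\frac{a_ff(x)^2}{b_f+f(x)}=a_fb_f-a_ff(x)+O(a_f/L).\tag{4}$$

**Private edges.** The entry edges and connectors must cancel the constant terms in (4) and supply the biases. Fix a variable $v$ and write
$$\sigma=\sigma_v,\qquad b=b(\sigma),\qquad \Lambda=L^3\sigma b^2,\qquad Z=L^2b.$$
Note that $b_f=\Theta(b)$ whenever $A_{fv}\ne0$.

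Track $\alpha\in\{0,1\}$ of each $v$-agent gets total length $\Lambda+\alpha(1-r)\sigma/L$. After subtracting its shared edges, this leaves a length $\pi_\alpha=\Lambda+O(\sigma b^2)$. The entry edge gets length $\lambda_\alpha$ and $2Z-1$ background agents. The connectors split the length $\pi_\alpha-\lambda_\alpha$ equally and get $Z-1$ background agents each. We choose
$$\lambda_0=\frac\Lambda2,\qquad \lambda_1=\lambda_0+2(\pi_1-\pi_0)+2Z\Bigl(\beta_v+\sum_fA_{fv}a_fb_f\Bigr).\tag{5}$$
We have $|\lambda_1-\lambda_0|=O(L^2\sigma b^2)=O(\Lambda/L)$. Thus, for large $L$, all private edges have positive length $\Theta(\Lambda)$.

Let $\iota\in\{0,1\}$ indicate whether the agent currently uses track $\alpha$. Since $\Lambda/Z^2=\sigma/L$, the private edges of this track have total share
$$\frac{\lambda_\alpha}{2Z+\iota}+\frac{\pi_\alpha-\lambda_\alpha}{Z+\iota}=\frac{\pi_\alpha}{Z}-\frac{\lambda_\alpha}{2Z}+O(\sigma/L).\tag{6}$$

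**The dynamics.** Consider a $v$-agent in a profile that encodes $x$. By (4) and (6), the share of its track 0 minus that of its track 1 is
$$-\sum_fA_{fv}\bigl(a_fb_f-a_ff(x)\bigr)+\frac{\pi_0-\pi_1}{Z}+\frac{\lambda_1-\lambda_0}{2Z}+O(\sigma_v/L).$$
By (5), this equals $h_v(x)+O(\sigma_v/L)$. The lengths of the tracks differ by $(1-r)\sigma_v/L$. Hence the cost of track 0 minus that of track 1 is
$$(1-r)\bigl(h_v(x)+O(\sigma_v/L)\bigr).$$
By Lemma 8, we can fix $L$, depending only on $B$, such that this difference is nonzero and has the sign of $h_v(x)$ in every regular state.

Track 0 is strictly shorter than track 1. Thus, the first round of the STA algorithm produces the profile that encodes the all-zero state. Every later round performs one update of the counter. By Lemma 9, the next $B^J$ rounds all change the state, and hence the loads of some private edges. This proves the bound for the STA algorithm.

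For sequential best response, use the single flips from Lemma 9. To flip $v$, let the $v$-agents switch one after another. Earlier switches can only raise the loads on the new tracks of the remaining $v$-agents and lower the loads on their old tracks. Each of them therefore still strictly prefers to switch.

**The size.** With $L$ fixed, all constants depend only on $\varepsilon$. Each level contributes $O(1)$ edges and $O(1)$ non-background agents, and $J=O(\log(2KR))$.

An edge on a track of level $j$ has length $\Theta(\sigma_jb(\sigma_j)^2)=\Theta(\max\{\sigma_j,K^2\})$. As $\sigma_j\le K^2R$, the spread is $O(R)$. Such an edge carries $O(1+K/\sqrt{\sigma_j})$ background agents. The scales $1,Q,Q^2,\dots$ grow geometrically, so there are $O(J+K)$ agents in total. ∎

## 7 Conclusions and Future Work

We have turned the convergence theorem for impact-blind best response into an explicit bound that also covers outdated costs. For sharing costs and a free-flow start, the bound is $O(k^2W\log k)$, and both exponents are optimal on directed networks.

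Several questions remain. The upper and lower bounds still differ by a subpolynomial factor. Our hard instances do not resemble road networks, and planar or undirected graphs may admit better bounds. Finally, Theorem 7 concerns best response only. It does not rule out a different algorithm that finds an impact-blind equilibrium in time polynomial in the encoding length of the instance.
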